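\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\diag{{\rm diag}}
\def\div{{\rm div}\,}
\def\pf{\noindent{\bf Proof. }}
\def\hb{\hfill$\blacksquare$\medskip}

\title{Equilibrium Cycles in a Time-Inconsistent Stochastic Linear-quadratic Differential Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether two time-inconsistent players who share a scalar state can keep revising their strategies periodically, although nothing in their game depends on time. We study open-loop equilibria with constant coefficients, positive running and terminal weights, and a term $-\frac12h_i(\E_tX_T)^2$ in the cost of player $i$, where $h_i\ge0$ does not exceed the terminal weight. There is no state-dependent term. We prove that the equilibrium Riccati system tends to a mean-square stable cycle for some state equation if and only if the ratio of $h_i$ to the running state weight differs between the players. In that case the cycle is attracting and occurs for an open set of state equations. We also determine the preferences for which the equilibrium gain exists for all horizons and converges, whatever the state equation.
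\end{abstract}

\section{Introduction}

A decision maker who penalizes the variance of an outcome will later want to change the plan she makes today. Since Strotz \cite{Str}, the usual response has been to look for an equilibrium among her successive selves. Hu, Jin and Zhou \cite{HJZ,HJZ2} defined and characterized open-loop equilibria for stochastic linear-quadratic (LQ) control. Zhou and Zong \cite{ZZ} extended the theory to two players. For a scalar state they reduced the game to coupled Riccati equations and gave conditions for their solvability on a fixed horizon.

When the coefficients are constant, one expects that far from the terminal date the players use an almost constant rule. Such turnpike results are known, under suitable hypotheses, for stochastic and precommitted mean-field LQ control \cite{SWY,SY} and for time-consistent LQ games \cite{Eng,CJ,SWuY}. For scalar deterministic two-player feedback games, convergence was proved by Weeren, Schumacher and Engwerda \cite{WSE}. Chen, Li and Wang \cite{CLW} studied stationary closed-loop equilibria of one time-inconsistent controller on an infinite horizon. The work closest to ours concerns time-consistent games in discrete time. Salizzoni, Hall and Kamgarpour \cite{SHK} showed that periodic orbits of the feedback Riccati recursion are periodic Nash equilibria. They observed such orbits numerically, without proving that they exist, and their scalar experiments always converged. With Nortmann \cite{SHNK}, they also gave an open-loop game with a two-dimensional state whose recursion numerically fails to converge.

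We ask whether a difference in the players' time inconsistency can by itself produce cycles in the scalar game of \cite{ZZ}. We have not found this question in the literature. Let $Q_i,G_i>0$ be the running and terminal state weights of player $i$, and let $h_i\in[0,G_i]$ be the weight of the squared expectation. We take positive definite control weights and omit the state-dependent term of \cite{ZZ}. The answer depends only on two determinants.

If $h_1Q_2\ne h_2Q_1$, however slightly, there is an open set of state equations for which the equilibrium is unique on every horizon and its gain approaches a nonconstant periodic function of the time to go. The closed loop on this cycle is mean-square stable. With an independent additive noise, the second moment of the state oscillates throughout the horizon. If $h_1Q_2=h_2Q_1$, no mean-square stable cycle exists. If in addition $h_1G_2=h_2G_1$, the gain converges for every state equation, and these are the only preferences with that property. They include two time-consistent players, and two identical time-inconsistent players. So neither the strategic interaction nor the time inconsistency produces cycles alone.

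The question is suggested by a hypothesis of \cite{ZZ}. For zero control weights, that paper assumes an inequality between the volatility coefficients. We show that on its boundary the Riccati system can become a conservative predator--prey system, all of whose orbits are periodic.

Section 2 describes the game and its Riccati system. Section 3 gives the conditions for convergence. Section 4 treats the predator--prey example, constructs the stable cycles and ends with the main theorem.

\section{Problem setting}

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$, and write $\E_t=\E[\,\cdot\,|\mathcal F_t]$. The players choose $u_1,u_2\in L^2_{\mathcal F}(0,T;\R^l)$, and the scalar state follows
\begin{equation}\label{state}
dX_s=[AX_s+B_1'u_{1,s}+B_2'u_{2,s}+b]ds+[CX_s+D_1u_{1,s}+D_2u_{2,s}+\sigma]'dW_s,\quad X_0=x_0 .
\end{equation}
Here $A,b\in\R$, $B_i\in\R^l$, $C,\sigma\in\R^d$ and $D_i\in\R^{d\times l}$ are constants. A \emph{state equation} means a choice of $d$ and of these constants. At time $t$, the cost of player $i$ is
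\[
J_i(t,X_t;u_1,u_2)=\frac12\E_t\Big[\int_t^T(Q_iX_s^2+u_{i,s}'R_iu_{i,s})ds+G_iX_T^2\Big]-\frac{h_i}2(\E_tX_T)^2-\mu_i\E_tX_T ,
\]
with constant weights. Except in Subsection 4.1, we assume
\begin{equation}\tag{H}
Q_i>0,\qquad R_i\succ0,\qquad G_i>0,\qquad 0\le h_i\le G_i,\qquad i=1,2.
\end{equation}
The quadratic terminal cost is thus a nonnegative combination of the conditional variance and the conditional second moment. Player $i$ is time consistent when $h_i=0$.

\begin{definition}
A pair $(u_1,u_2)$ with state $X$ is an equilibrium if, for all $t<T$ and $v\in L^2_{\mathcal F_t}(\Omega;\R^l)$,
\[
\liminf_{\epsilon\downarrow0}\epsilon^{-1}\big[J_1(t,X_t;u_1+v{\bf 1}_{[t,t+\epsilon)},u_2)-J_1(t,X_t;u_1,u_2)\big]\ge0,
\]
and the same holds for the second player.
\end{definition}

This is the definition of \cite{ZZ}, with a lower limit as in \cite{HJZ2}. Stack $u_i$ and $B_i$ into $u,B\in\R^{2l}$, and set
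\[
D=(D_1,D_2),\quad R=\diag(R_1,R_2),\quad {\bf h}=\diag(h_1I_l,h_2I_l),\quad c=D'C,\quad \hat B=B+c .
\]
A dot denotes differentiation in the time to go $\tau=T-s$. With $M=\diag(M_1I_l,M_2I_l)$, the Riccati system of \cite{ZZ} becomes
\begin{equation}\label{ric}
\left\{\begin{aligned}
\dot M_i&=(2A+|C|^2+\hat B'\alpha)M_i+Q_i,& M_i(0)&=G_i,\\
\dot n&=(2A+B'\alpha)n,& n(0)&=1,\\
\alpha&=-(R+MD'D)^{-1}[(M-n{\bf h})B+Mc].
\end{aligned}\right.
\end{equation}
The functions $N_i$ of that paper are $h_in$. The matrix $R+MD'D=M(M^{-1}R+D'D)$ is invertible when $M_1,M_2>0$. Let $[0,\tau_*)$ be the maximal interval of existence in $(0,\infty)^3$. We call $\alpha$ the \emph{gain}, and we put
\[
v=C+D\alpha,\qquad \rho=2A+2B'\alpha+|v|^2 .
\]
Thus $\rho$ is the growth rate of the second moment of the homogeneous closed loop.

The first part of the next proposition is essentially Theorem 4.1 of \cite{ZZ}. We include a short proof, which also gives the second part.

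\begin{proposition}\label{eq}
(i) If $T<\tau_*$, the game has a unique equilibrium. It is $u_s=\alpha(T-s)X_s+\beta_s$ with $\beta$ deterministic, and $\beta=0$ if $b,\mu_1,\mu_2,C'\sigma,D'\sigma$ all vanish. This remains true when $R=0$ and $D'D\succ0$.

(ii) If $\tau_*<\infty$ and $n(\tau)\to\infty$ as $\tau\uparrow\tau_*$, then for $T=\tau_*$ an equilibrium exists for at most one $x_0$.
\end{proposition}

\pf Given $u$, let $Z_s=e^{A(T-s)}\E_sX_T$, and let $(Y_i,k_i)$ solve
\[
dY_i=-(AY_i+C'k_i+Q_iX)ds+k_i'dW,\qquad Y_i(T)=G_iX_T-\mu_i .
\]
We apply Theorem 3.5 of \cite{HJZ2} to each player, absorbing the other control into $b$ and $\sigma$. It states that $u$ is an equilibrium if and only if
\begin{equation}\label{foc0}
R_iu_i+B_i(Y_i-h_iZ)+D_i'k_i=0\quad\text{a.s., for a.e. }s,\qquad i=1,2.
\end{equation}
Evaluate $M_i,n,\alpha$ at $T-s$, and put
\[
\bar Y_i=Y_i-M_iX,\qquad \bar k_i=k_i-M_i(CX+Du+\sigma),\qquad \bar Z=Z-nX .
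\]
Then (\ref{foc0}) says that $u=\alpha X+\beta$, where
\[
\beta=-(R+MD'D)^{-1}\big(B_i(\bar Y_i-h_i\bar Z)+D_i'\bar k_i+M_iD_i'\sigma\big)_{i=1,2}.
\]
By It\^o's formula and (\ref{ric}), for some square-integrable $\bar k_0$,
\[
\begin{aligned}
d\bar Y_i&=-[A\bar Y_i+C'\bar k_i+M_i(\hat B'\beta+b+C'\sigma)]ds+\bar k_i'dW,&\bar Y_i(T)&=-\mu_i,\\
d\bar Z&=-[A\bar Z+n(B'\beta+b)]ds+\bar k_0'dW,&\bar Z(T)&=0 .
\end{aligned}
\]
This linear backward SDE does not involve $X$, and its coefficients are bounded and deterministic. It therefore has a unique solution, which is deterministic. Reversing the calculation shows that the resulting feedback satisfies (\ref{foc0}). This proves (i).

In (ii), the argument applies on $[s,T]$ for every $s>0$. The difference $\tilde X$ of two equilibrium states thus satisfies $e^{A(T-s)}\E\tilde X_T=n(T-s)\E\tilde X_s$. Letting $s\downarrow0$ gives $\tilde X_0=0$.\hb

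\begin{definition}
The game has a stable cycle if $\tau_*=\infty$ and $(M_1,M_2,n)$ approaches a nonconstant periodic orbit in $(0,\infty)^3$ along which $\rho$ has negative time average.
\end{definition}

Multiplying $J_i$ by a positive constant does not change the equilibria. After any such scaling, we may replace $u_i$ by $R_i^{1/2}u_i$. Under (H) we therefore take $R=I$. Then (\ref{ric}) gives
\begin{gather}
\alpha_i+(M_i-h_in)B_i+M_iD_i'v=0,\label{foc}\\
\frac{d}{d\tau}\frac{M_1}{M_2}=\frac1{M_2}\Big(Q_1-Q_2\frac{M_1}{M_2}\Big).\label{ratio}
\end{gather}
As observed in \cite{ZZ}, the ratio $M_1/M_2$ stays between $G_1/G_2$ and $Q_1/Q_2$.

\section{Conditions for convergence}

We use the following planar case of Smith's autonomous convergence theorem \cite{Smi,LM}: a bounded forward orbit of a $C^1$ vector field on $\R^2$ with negative divergence converges to a point. Our orbits may be unbounded, so we need a supplement.

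\begin{lemma}\label{plane}
Let $F$ be a vector field and $f$ a function on $\R^2$, both rational in $(e^x,e^y)$ and without poles. Suppose that $\div F<0$. Then $F$ has no nonconstant periodic orbit, and along every orbit defined for all positive times $f$ has a limit in $[-\infty,\infty]$.
\end{lemma}

\pf The first claim is Bendixson's criterion. Suppose that $f$ has no limit along an orbit. By Sard's theorem, this function of time has a regular value $f_0$ strictly between its lower and upper limits. The set $\{f=f_0,\ F\cdot\nabla f\ne0\}$ is a smooth curve transverse to $F$. It is semialgebraic in $(e^x,e^y)$, so it has finitely many components, and the orbit meets one of them twice.

Between two consecutive meetings, the orbit and an arc of this component bound a Jordan domain. The flux of $F$ has one sign on the arc, and the divergence theorem shows that it points inward. Hence the orbit stays in the domain. It is then bounded and converges, a contradiction.\hb

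\begin{theorem}\label{conv}
Assume (H) and
\begin{equation}\label{agree}
h_1Q_2=h_2Q_1,\qquad h_1G_2=h_2G_1 .
\end{equation}
Then, for every state equation, $\tau_*=\infty$ and $\alpha(\tau)$ has a finite limit as $\tau\to\infty$.
\end{theorem}

\pf Either $h_1=h_2=0$, or the two triples $(Q_i,G_i,h_i)$ are positive and proportional.

\emph{Case 1: $h_1=h_2=0$.} Put $S=M^{-1}+D'D$ and $\phi=\hat B'S^{-1}\hat B$. Then
\[
\alpha=-S^{-1}\hat B,\qquad \dot M_i=(2A+|C|^2-\phi)M_i+Q_i,\qquad 0\le\phi\le|\hat B|^2\max_iM_i .
\]
Since $M_1$ and $M_2$ are comparable, they stay away from zero. They grow at most exponentially, so $\tau_*=\infty$. The function $\phi$ is nondecreasing in each $M_i$. In the coordinates $\log M_i$ the divergence is $-\sum_i(M_i\partial_{M_i}\phi+Q_i/M_i)<0$. By Lemma \ref{plane}, it suffices to bound $\alpha$.

If $\hat B=D'Dw$ for some $w$, then $\alpha$ minimizes $a'M^{-1}a+|D(a+w)|^2$ over $a$. Hence $\alpha'M^{-1}\alpha\le w'M^{-1}w$, and $\alpha$ is bounded. Otherwise there is $w\in\ker D$ with $\hat B'w\ne0$, and $\phi\ge(\hat B'w)^2/(w'M^{-1}w)$. Then $\phi$ is large when $M$ is large, so $M$ is bounded, and so is $\alpha$.

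\emph{Case 2: proportional triples.} Scale the costs so that both triples equal $(Q,G,h)$. Then $M_1=M_2=m$. Put $\nu=hn/m$, $z=1/m$ and $S=zI+D'D$. We obtain
\begin{equation}\label{one}
\alpha=-S^{-1}(c+(1-\nu)B),\qquad
\frac{\dot m}m=2A+|C|^2+\hat B'\alpha+Qz,\qquad \frac{\dot\nu}\nu=-C'v-Qz .
\end{equation}
For $w=S^{-1}c$ we have
\begin{equation}\label{sq}
|C|^2-c'w=|C-Dw|^2+z|w|^2 .
\end{equation}
At $\nu=1$ we have $\alpha=-w$, so $\dot\nu<0$ there. Thus $0<\nu<1$ for $\tau>0$, which is the invariant region used in \cite{HJZ}.

Let $B_0$ be the orthogonal projection of $B$ on $\ker D$. Since $c\perp\ker D$, uniformly for $m>0$ and $0<\nu\le1$,
\begin{equation}\label{split}
\alpha=-m(1-\nu)B_0+O(1),\qquad \hat B'\alpha=-m(1-\nu)|B_0|^2+O(1),\qquad c'\alpha=O(1).
\end{equation}
So $m$ stays away from zero and grows at most exponentially, and $\dot\nu/\nu$ is bounded. Therefore $\tau_*=\infty$.

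Use the coordinates $x=\log m$ and $y=\log(\nu/(1-\nu))$, and write $k=1/(1-\nu)$. We have
\[
\partial_x\alpha=zS^{-1}\alpha,\qquad \partial_y\alpha=\nu(1-\nu)S^{-1}B,\qquad \partial_yk=k\nu,\qquad S^{-1}\hat B=-k(\alpha+\nu w).
\]
Since $\dot y=-k(|C|^2+c'\alpha+Qz)$, it follows that
\[
\partial_x\dot x=-kz(|\alpha|^2+\nu w'\alpha)-Qz,\qquad
\partial_y\dot y=-k\nu(|C|^2-c'w+Qz).
\]
By (\ref{sq}), the divergence equals
\begin{equation}\label{dul}
-k\Big[Qz+\nu|C-Dw|^2+z\big(|\alpha|^2+\nu w'\alpha+\nu|w|^2\big)\Big],
\end{equation}
which is negative because $\nu^2\le4\nu$. By Lemma \ref{plane}, $m(1-\nu)$ and the components of $\alpha$ have limits in $[-\infty,\infty]$.

If $B_0=0$, then $\alpha$ is bounded by (\ref{split}). If $B_0\ne0$ and $m(1-\nu)\to\infty$, then $m\to\infty$ while $\dot m/m\to-\infty$, which is impossible. So the limit of $\alpha$ is finite in both cases.\hb

Condition (\ref{agree}) cannot be weakened.

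\begin{proposition}\label{blow}
Assume (H). If (\ref{agree}) fails, there is a state equation for which $\tau_*<\infty$ and $n(\tau)\to\infty$ as $\tau\uparrow\tau_*$.
\end{proposition}

\pf We let only the first coordinate of each control act on the state, so we may suppose $l=1$. Take $d=1$, $A=C=0$ and $D_1=D_2=L$. Put $\xi=1/n$, $\pi_i=M_i/n$ and $y=\int_0^\tau\xi$. Then $\pi_i=G_i+Q_iy$. Solving (\ref{foc}) turns (\ref{ric}) into
\[
\dot y=\xi,\qquad
\dot\xi=\sum_i(\pi_i-h_i)B_i^2-\frac{\sum_i\pi_iB_i\ \sum_i(\pi_i-h_i)B_i}{\pi_1+\pi_2+\xi/L^2},\qquad (y,\xi)(0)=(0,1).
\]
Choose $B_2=K/\epsilon$ and $B_1=B_2+\epsilon$. As $L\to\infty$, the right side of the second equation tends locally in $C^1$ to
\[
Kf(y)+\epsilon^2\frac{(\pi_1-h_1)\pi_2}{\pi_1+\pi_2},\qquad\text{where }\ f(y)=\frac{h_2\pi_1-h_1\pi_2}{\pi_1+\pi_2}.
\]
Since (\ref{agree}) fails, $f$ has no zero in some interval $(0,y_1]$. Take $K=-1/(2\int_0^{y_1}f)$.

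The solution of $\ddot y=Kf(y)$ satisfies $\dot y^2=1+2K\int_0^yf$. It reaches $y_1$ in finite time, and $\dot y$ changes sign there. By continuous dependence, $\xi$ also has a first zero $\tau_*$ if $\epsilon$ is small and $L$ is then taken large. On $[0,\tau_*)$ we recover the solution of (\ref{ric}), and $n=1/\xi\to\infty$.\hb

The first equality in (\ref{agree}) is already enough to exclude stable cycles.

\begin{proposition}\label{nocycle}
Assume (H) and $h_1Q_2=h_2Q_1$. Then, for every state equation, $\rho$ has positive time average along every nonconstant periodic orbit of the differential equations (\ref{ric}) in $(0,\infty)^3$.
\end{proposition}

\pf By (\ref{ratio}), $M_1/M_2=Q_1/Q_2$ on a periodic orbit. If $h_1=h_2=0$, then $M_1$ solves a scalar autonomous equation, so $M$ is constant, and hence so is $n$.

Otherwise we may scale the costs so that $Q_1=Q_2$ and $h_1=h_2$. Then the orbit satisfies (\ref{one}). The variable $\nu$ crosses $1$ only downwards, and (\ref{dul}) excludes a periodic orbit in $\{\nu<1\}$. So $\nu>1$ throughout. Multiplying (\ref{foc}) by $z\alpha_i'$, summing and using (\ref{one}), we get
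\[
(\nu-1)B'\alpha=z|\alpha|^2+|v|^2+Qz+\dot\nu/\nu .
\]
The integral of $\dot\nu/(\nu(\nu-1))$ over a period vanishes, so $\oint B'\alpha>0$. Also $\oint(2A+B'\alpha)=\oint\dot n/n=0$. Hence $\oint\rho=\oint(B'\alpha+|v|^2)>0$.\hb

\section{Existence of equilibrium cycles}

\subsection{The idea, in the singular case}

In this subsection we take $R=0$, $D'D\succ0$ and $B=\lambda c$ with $\lambda>0$, as in the singular case of \cite{ZZ}. We also take $Q_1=Q_2=Q>0$ and $G_1=G_2=G>0$, so that $M_1=M_2$. Put
\[
\kappa=|C|^2-(1+\lambda)c'(D'D)^{-1}c,\qquad
a=2A-\lambda(1+\lambda)c'(D'D)^{-1}c,\qquad
w=-c'(D'D)^{-1}{\bf h}c .
\]
The inequality assumed in \cite{ZZ} is $\kappa\ge0$.

\begin{proposition}\label{LV}
In this setting, suppose that $\kappa=0$, $a>0$ and $w>0$. Then $\tau_*=\infty$ and $\alpha$ is periodic. It is nonconstant unless $(Q,G)=(\lambda w,\lambda^2w/a)$.
\end{proposition}

\pf Put $\pi=M_1/n$ and $\xi=1/n$. Then $\alpha=-(D'D)^{-1}[(1+\lambda)c-\lambda{\bf h}c/\pi]$, and
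\[
\dot\pi=\kappa\pi-\lambda w+Q\xi,\qquad \dot\xi=\xi(\lambda^2w/\pi-a),\qquad(\pi,\xi)(0)=(G,1).
\]
The stationary point is $\pi_*=\lambda^2w/a$, $\xi_*=(\lambda w-\kappa\pi_*)/Q$. Volterra's function
\[
\mathcal H=Q(\xi-\xi_*\log\xi)+a(\pi-\pi_*\log\pi)
\]
satisfies $\dot{\mathcal H}=a\kappa(\pi-\pi_*)^2/\pi$. For $\kappa=0$ it is a strictly convex and proper first integral on $(0,\infty)^2$. So all orbits are closed. On a nonconstant orbit $\pi$ is nonconstant, and hence so is $c'\alpha$.\hb

For example, take $l=1$, $A=3/2$, $B_1=B_2=1$, $Q=1$, $G=3$, $(h_1,h_2)=(3,1)$ and
\[
C=(1,0,1)',\qquad D_1=(1,2,0)',\qquad D_2=(1,1,0)' .
\]
Then $\lambda=a=w=1$ and $\kappa=0$. The gain is $\alpha=(2+3/\pi,\,-4-4/\pi)'$, where $\pi$ oscillates around $1$.

\medskip\noindent{\bf Remark.} If $h_1=h_2\ge0$, then $w\le0$. The inequality $w>0$ becomes possible for unequal weights because $(D'D)^{-1}$ and ${\bf h}$ need not commute. Two players with positive weights can thus act like one controller with a negative weight. These cycles are fragile: by the formula for $\dot{\mathcal H}$, they disappear when $\kappa$ moves away from $0$. We next obtain robust ones under (H).

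\subsection{A model system}

For $U,V>0$ and $\chi\in\R$, consider
\begin{equation}\label{model}
\frac{\dot U}U=4-U-2\chi V-\frac UV,\qquad
\frac{\dot V}V=\omega^2(U-1)+p(\chi V-1),\qquad
\dot\chi=\frac UV(1-\chi).
\end{equation}
We shall use two classical facts about a smooth perturbation $\delta g+O(\delta^2)$ of a planar Hamiltonian field (\cite{Pon}, \cite[Sections 4.5--4.6]{GH}). Let $\Omega_E$ be the region bounded by a closed level curve $H=E$, where $H$ increases outwards. Put $\mathcal M(E)=\iint_{\Omega_E}\div g$.

(P) If $\partial\Omega_{E}$ is a periodic orbit and $\mathcal M(E)=0>\mathcal M'(E)$, then a fixed neighbourhood of it contains exactly one periodic orbit for small $\delta>0$. This orbit is hyperbolic and attracting, and it tends to $\partial\Omega_E$ as $\delta\to0$.

(M) If $\partial\Omega_E$ is a loop of a hyperbolic saddle and $\mathcal M(E)<0$, then for small $\delta>0$ the loop splits, with its unstable branch passing inside its stable branch.

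\begin{lemma}\label{mod}
There are $p\in(2,3)$ and $\omega\ge13$ for which (\ref{model}) has a hyperbolic attracting periodic orbit $\Gamma\subset\{\chi=1,\ U<2,\ V<2\}$ with the following property. For every $\chi_0\in\R$, the basin of $\Gamma$ contains a point $(U_0,V_0,\chi_0)$ with $U_0\ge5$.
\end{lemma}

\pf \emph{Step 1: the cycle.} On the invariant plane $\chi=1$, put $\delta=1/\omega$, $V=e^x$, $U=e^{\delta y}$ and $t=\omega\tau$. Then
\begin{equation}\label{lien}
\frac{dx}{dt}=\frac{e^{\delta y}-1}\delta+\delta p(e^x-1),\qquad
\frac{dy}{dt}=-\Psi'(x)-(1+e^{-x})(e^{\delta y}-1),
\end{equation}
where $\Psi(x)=2e^x-e^{-x}-3x-1$. At $\delta=0$ this is Hamiltonian, with $H=y^2/2+\Psi(x)$.

Since $\Psi'=e^{-x}(2e^x-1)(e^x-1)$, there is a centre at the origin and a saddle at $(-\log2,0)$. The saddle has energy $E_s=3\log2-2$. Its loop bounds $\Omega_{E_s}$, which lies in $\{x<\log2\}$ because $\Psi(\log2)>E_s$.

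Here $\div g=pe^x-1-e^{-x}$. With $I(x)=e^x+e^{-x}-2\ge0$, we can write
\[
\div g=(p-2)-(p+2)I+(p+1)\Psi' .
\]
We have $\iint_{\Omega_E}\Psi'=\iint_{\Omega_E}\partial_xH=0$, since $H$ is constant on the boundary. Hence
\[
\mathcal M(E)=(p+2)\,|\Omega_E|\,\Big(\frac{p-2}{p+2}-\bar I(E)\Big),
\]
where $\bar I(E)$ is the mean of $I$ over $\Omega_E$. The function $\bar I$ is continuous and positive on $(0,E_s]$. By the Morse lemma it is smooth up to $E=0$, with $\bar I(E)=E/2+O(E^2)$.

Fix $p>2$ close to $2$. Then $\mathcal M$ has exactly one zero $E_*$ in $(0,E_s]$, and $\mathcal M'(E_*)<0$, $\mathcal M(E_s)<0$. For small $\delta$, (P) gives a hyperbolic attracting cycle $\Gamma$, on which $U,V<2$. It is also hyperbolic and attracting for (\ref{model}), because $1-\chi$ decays exponentially near it.

\emph{Step 2: the unstable branch of the loop tends to $\Gamma$.} By (M), pieces of the two branches and a short transversal segment bound a forward invariant region, which the unstable branch enters. This region tends to $\Omega_{E_s}$ as $\delta\to0$. Its only stationary points are the saddle and the origin, and the origin is repelling since $p>2$.

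Neither stable branch of the saddle lies entirely in the region. So the limit set of the unstable branch does not contain the saddle. By the Poincar\'e--Bendixson theorem, it is a periodic orbit $\Gamma'$, which equals or surrounds $\Gamma$.

Suppose that $\Gamma'\ne\Gamma$ along a sequence $\delta\to0$. If points of $\Gamma'$ accumulate in the interior of $\Omega_{E_s}$, then by continuous dependence a subsequence of these orbits tends to a level curve. Otherwise they tend to the loop. In either case, along a subsequence, the region enclosed by $\Gamma'$ tends in measure to $\Omega_E$ for some $E\in[E_*,E_s]$.

The divergence of (\ref{lien}) is $\delta\,\div g+O(\delta^2)$, and its integral over that region is zero. Thus $\mathcal M(E)=0$, so $E=E_*$. This contradicts the uniqueness in (P). Hence $\Gamma'=\Gamma$ for small $\delta$.

\emph{Step 3: the basin.} The basin of $\Gamma$ is open and invariant, and it contains an unstable branch of the saddle. By the local structure of a saddle, it contains points arbitrarily near any point of either stable branch. At $\delta=0$, one stable branch is $y=\sqrt{2(E_s-\Psi(x))}$, $x<-\log2$. For small $\delta$, it therefore passes through a point with $x=-2$ and $y>1$. Fix such a $\delta\le1/13$. Then the basin meets
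\[
\mathcal R=\{\chi=1,\ V<1/4,\ U>1+3\delta^2\}.
\]
Now reverse time, and let a prime denote the new derivative:
\[
(\log V)'=p(1-\chi V)-\omega^2(U-1),\qquad(\log U)'=U+2\chi V+\frac UV-4,\qquad(\log|1-\chi|)'=\frac UV .
\]
In $\mathcal R$ we have $(\log V)'<0$ and $(\log U)'>1$. The solution continues as long as $U$ is bounded, so $U$ increases to infinity. The basin therefore contains a point with $\chi=1$, $V<1/4$ and $U>6+|\chi_0|$. If $\chi_0=1$, we are done.

Otherwise, move this point slightly, so that $\chi$ lies strictly between $1$ and $\chi_0$, and continue in reversed time. While $\chi$ stays between these values,
\[
(\log V)'<0,\qquad U/V\le(\log U)'\le2U/V .
\]
So $|1-\chi|/\sqrt U$ is nondecreasing. If $\chi$ never reached $\chi_0$, then $U$ would again increase to infinity, and so would $|1-\chi|$, which is absurd. Hence $\chi$ reaches $\chi_0$, at a point of the basin with $U\ge5$.\hb

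\subsection{Existence of stable cycles}

We obtain the model system as a limit of games in which the two controls act strongly on the volatility, in almost the same direction.

\begin{theorem}\label{cyc}
Assume (H) and $h_1Q_2\ne h_2Q_1$, and let $l\ge1$, $d\ge2$. There is a nonempty open set of coefficients $(A,B_1,B_2,C,D_1,D_2)$ for which $\tau_*=\infty$ and the solution of (\ref{ric}) tends to a hyperbolic attracting periodic orbit. Along this orbit $\rho$ is negative and nonconstant. In particular, there are a nonconstant periodic function $\bar\alpha$ and constants $K,\eta>0$ such that
\[
|\alpha(\tau)-\bar\alpha(\tau)|\le Ke^{-\eta\tau},\qquad\tau\ge0 .
\]
These conclusions persist under small changes of the weights $Q_i,R_i,G_i,h_i$.
\end{theorem}

\pf The stated properties of the orbit are open under $C^1$-small changes of the vector field and small changes of the initial point. The exponential estimate is the asymptotic phase property of a hyperbolic attracting cycle. So one example suffices. Padding with zeros, we may take $l=1$ and $d=2$.

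\emph{Step 1: a limiting game.} For $\theta\in\R^2$, $k\in\R$ and $\epsilon>0$, let
\[
D_1=(1/\epsilon,\ k\epsilon)',\qquad D_2=(1/\epsilon,\ -k\epsilon)',\qquad B_i=D_i'\theta .
\]
With $g=D\alpha$, we have
\begin{equation}\label{gfield}
\dot M_i=(2A+|C|^2+(\theta+C)'g)M_i+Q_i,\qquad \dot n=(2A+\theta'g)n,
\end{equation}
and $\rho=2A+2\theta'g+|C+g|^2$. Write $m=M_1+M_2$, $m_-=M_1-M_2$, $\bar h=h_1+h_2>0$ and $h_-=h_1-h_2$. Put $w=C+\theta+g$. Multiplying (\ref{foc}) by $D_i$ and summing gives
\[
\begin{aligned}
(m+\epsilon^2)w_1+\epsilon^2km_-w_2&=n\bar h\theta_1+\epsilon^2(C_1+\theta_1+nkh_-\theta_2),\\
km_-w_1+(1+\epsilon^2k^2m)w_2&=C_2+\theta_2+nkh_-\theta_1+\epsilon^2k^2n\bar h\theta_2 .
\end{aligned}
\]
At $\epsilon=0$ the determinant of this linear system is $m>0$. So, as $\epsilon\to0$, $g$ converges in $C^1$ on compact subsets of $(0,\infty)^3$ to
\begin{equation}\label{glim}
g_1=(\nu-1)\theta_1-C_1,\qquad g_2=2k\theta_1n\,\frac{h_1M_2-h_2M_1}m,\qquad\text{where }\nu=\frac{n\bar h}m .
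\end{equation}
By openness, it is enough to prove the claims for (\ref{gfield}) with $g$ given by (\ref{glim}).

\emph{Step 2: reduction to the model.} Let $\bar Q=Q_1+Q_2$, $\bar G=G_1+G_2$ and $\Delta=h_1Q_2-h_2Q_1\ne0$. Define
\[
\chi=\frac{\bar Q\,(h_1M_2-h_2M_1)}{\Delta\,m}.
\]
By (\ref{gfield}), $\dot\chi=(\bar Q/m)(1-\chi)$. Take $p,\omega,U_0,V_0$ from Lemma \ref{mod} with $\chi_0=\chi(0)$, and set
\[
\nu_*=\frac{\bar h}{\bar GU_0},\qquad\gamma=\frac{\bar QV_0}{\bar GU_0},\qquad U=\frac\nu{\nu_*},\qquad V=V_0n,\qquad \zeta=\frac{2k\theta_1\Delta}{\bar QV_0}.
\]
Since $\bar h\le\bar G$, we have $0<\nu_*\le1/5$. The map $(M_1,M_2,n)\mapsto(U,V,\chi)$ is a diffeomorphism from $(0,\infty)^3$ onto $(0,\infty)^2\times J$, where $J$ is an open interval containing $1$ and $\chi_0$. It sends $(G_1,G_2,1)$ to $(U_0,V_0,\chi_0)$. Moreover $\bar Q/m=\gamma U/V$ and $g_2=\zeta\chi V$, so
\[
\begin{aligned}
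\dot U/U&=\theta_1C_1(1-\nu_*U)-C_2^2-C_2\zeta\chi V-\gamma U/V,\\
\dot V/V&=2A-\theta_1C_1-\theta_1^2(1-\nu_*U)+\theta_2\zeta\chi V .
\end{aligned}
\]
Choose $\theta_1,C_1,C_2,k,\theta_2,A$, in this order, so that
\[
\theta_1^2=\frac{\gamma\omega^2}{\nu_*},\qquad \theta_1C_1=\frac\gamma{\nu_*},\qquad C_2^2=\gamma\Big(\frac1{\nu_*}-4\Big),\qquad C_2\zeta=2\gamma,\qquad \theta_2\zeta=\gamma p,
\]
\[
2A=\theta_1^2+\theta_1C_1-\gamma(\omega^2+p).
\]
The choice of $k$ is possible because $\Delta\ne0$. In the time $\gamma\tau$, the system is now exactly (\ref{model}). Its solution from $(U_0,V_0,\chi_0)$ keeps $\chi$ between $\chi_0$ and $1$, and it tends to $\Gamma$.

\emph{Step 3: mean-square stability.} We have $\rho=2\dot V/V-2A+|C+g|^2$. On $\chi=1$ this gives
\[
\frac\rho\gamma=-\omega^2(1-\nu_*U^2)+(2p+4)V-p-4+\frac{4\nu_*}{1-4\nu_*}V^2 .
\]
On $\Gamma$ we have $U,V<2$, so $\rho/\gamma<29-\omega^2/5<0$. The right side is strictly increasing in $U$, and the closed curve $\Gamma$ contains two points with the same $V$. So $\rho$ is nonconstant on $\Gamma$. For $\epsilon>0$, $\rho$ is a function of $\alpha$, so $\bar\alpha$ is nonconstant too.\hb

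The cycle is visible in the law of the state.

\begin{corollary}
Take a game from Theorem \ref{cyc} with $b=\mu_1=\mu_2=0$, and let its additive noise be one further independent Brownian motion with coefficient $1$. There are a nonconstant periodic function $\bar y$ and constants $K,\eta>0$, independent of $T$, such that the equilibrium state satisfies
\[
|\E X_s^2-\bar y(T-s)|\le K\big(e^{-\eta s}+e^{-\eta(T-s)}\big),\qquad0\le s\le T .
\]
In particular, $\E X_{T/2}^2$ is bounded but has no limit as $T\to\infty$.
\end{corollary}

\pf The new noise does not change (\ref{ric}), and $\beta=0$ by Proposition \ref{eq}. So $\frac d{ds}\E X_s^2=\rho(T-s)\E X_s^2+1$. Let $\bar\rho<0$ be the rate corresponding to $\bar\alpha$, and put
\[
\bar y(\tau)=\int_\tau^\infty\exp\Big(\int_\tau^r\bar\rho\Big)dr .
\]
This function is periodic and solves $-\dot{\bar y}=\bar\rho\bar y+1$. It is nonconstant because $\bar\rho$ is. The difference $f(s)=\E X_s^2-\bar y(T-s)$ satisfies
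\[
f'(s)=\rho(T-s)f(s)+O(e^{-\eta(T-s)}).
\]
After decreasing $\eta$, we have $\exp\int_r^s\rho(T-t)dt\le Ke^{-\eta(s-r)}$ for $r\le s$. Variation of constants gives the estimate.\hb

We can now state the answer to our question in full.

\begin{theorem}
Fix weights satisfying (H).

(i) The game has a stable cycle for some state equation if and only if $h_1Q_2\ne h_2Q_1$. In that case it has one for a nonempty open set of state equations, for every $d\ge2$.

(ii) The following are equivalent:
\begin{itemize}
\item[(a)] $h_1Q_2=h_2Q_1$ and $h_1G_2=h_2G_1$;
\item[(b)] an equilibrium exists for every state equation, horizon and initial state;
\item[(c)] for every state equation, $\tau_*=\infty$ and the equilibrium gain converges as the time to go tends to infinity.
\end{itemize}
\end{theorem}

\pf Part (i) follows from Proposition \ref{nocycle} and Theorem \ref{cyc}. In (ii), Theorem \ref{conv} shows that (a) implies (c), and Proposition \ref{eq}(i) shows that (c) implies (b). If (a) fails, then (b) fails by Propositions \ref{blow} and \ref{eq}(ii).\hb

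\end{document}
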